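# Exact Ensemble Kalman Sampling at the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble Kalman methods approximate a Bayesian posterior by linear combinations of a few prior draws, without derivatives of the forward model. We determine how large the ensemble must be for exact sampling at a rate independent of both the dimension and the noise level. We analyze a sampler that keeps its last output as one member, adds $P$ fresh prior draws, and restricts the ensemble weights to the unit sphere. For every smooth log-concave likelihood, its relaxation time is $1+O((1+\mathcal N+|m|^2)/P)$ once $P\ge4\mathcal N+8$. Here $\mathcal N$ is the effective dimension and $|m|$ is the RKHS norm of the posterior mean, whose square is at most $\mathcal N$ on average. For smaller ensembles, the relaxation time is governed by the effective ridge of a random feature model. For Gaussian process regression, we prove matching lower bounds for every exact black-box sampler that moves in the span of such an ensemble.

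## 1. Introduction

This paper studies posterior sampling under a Gaussian prior when one can draw from the prior and run a forward model, but has no adjoint and no factorization of the posterior covariance. Ensemble Kalman methods are designed for this situation.

They are usually run with far fewer members than dimensions. The standard explanation is that the data inform only a few directions. Existing theory supports this for *approximate* inference, with errors that do not vanish at a fixed ensemble size (Al-Ghattas & Sanz-Alonso, 2024).

For *exact* sampling, two obstacles remain. First, the ensemble Kalman sampler never leaves the span of its initial members, and its finite-size version is known to be ergodic only with more than $d+1$ members in dimension $d$ (Garbuno-Inigo et al., 2020a,b). Second, derivative-free chains that do work in every dimension, such as preconditioned Crank–Nicolson (pCN), slow down as the data become more informative.

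Does an ensemble of the size of the effective dimension allow exact sampling at a rate that is independent of both the dimension and the noise level? To our knowledge, this question was open. We answer it affirmatively for log-concave likelihoods, and show that no smaller order of ensemble size suffices.

### 1.1 Contributions

Let $H$ bound the Hessian of the negative log-likelihood in coordinates that whiten the prior, and let $\mathcal N=\operatorname{Tr}H(H+I)^{-1}$. For the sampler of Definition 2.1, with $P$ fresh members per iteration, we prove the following.

- The relaxation time is bounded by an absolute constant once $P\gtrsim1+\mathcal N+|m|^2$. The sampler has no step size and is not told which directions are informed.
- For data drawn from the model, the expected relaxation time is $O(\epsilon^{-2}\tilde\lambda_{(1-\epsilon)P})$, where $\tilde\lambda_P$ is the effective ridge of $P$ random features.
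- Starting from the prior, $O((1+\mathcal N+|m|^2+\log\frac1\delta)^2)$ prior draws give total variation error $\delta$. A linear forward model is run once per draw.
- In regression, every exact black-box sampler that moves in the span of the ensemble has expected spectral gap at most $32(P+1)/\mathcal N$. The dependence on the effective ridge is also optimal, up to a factor $1\pm\epsilon$ in $P$ and an exponentially small term.

All bounds are non-asymptotic, and none involves $d$.

### 1.2 Related works

**Small ensembles.** The subspace property (Iglesias et al., 2013) affects ensemble Kalman methods and also affine-invariant samplers (Goodman & Weare, 2010). Al-Ghattas & Sanz-Alonso (2024) and Al-Ghattas et al. (2024) bound the errors of the ensemble mean and covariance by multiples of $\sqrt{r/P}$, where $r$ is an effective rank. Recent work escapes the initial subspace for the purpose of optimization (Che et al., 2026). Coullon & Webber (2021) and Dunlop & Stadler (2022) combine small ensembles with pCN moves. Their samplers are exact, but we know of no noise-independent mixing bound for them.

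**Dimension-free MCMC.** The pCN chain (Cotter et al., 2013) has a dimension-free gap (Hairer et al., 2014). The best explicit bound we know is that of Andrieu et al. (2024): a relaxation time of order $1+\operatorname{Tr}H$, for a convex potential minimized at the origin. Under these assumptions we need $O(1+\mathcal N)$ prior draws per relaxation time, and the ratio $\operatorname{Tr}H/\mathcal N$ is unbounded.

Selecting among $P$ proposals gains at most a factor $P$ (Pozza & Zanella, 2025), whereas moving in their span can gain much more. Bounds for hit-and-run in random subspaces scale with $d/P$ (Ascolani et al., 2024). Likelihood-informed methods (Cui et al., 2016; Zahm et al., 2022) use derivatives to split the space into informed and uninformed directions. We use such a splitting only in the proofs.

**Origin of the move and of the tools.** For $P=1$, our move is the Gibbs version of elliptical slice sampling (Murray et al., 2010). Unit-norm combinations of Gaussian draws appear in gradual deformation (Hu, 2000), and invariance is an instance of the group moves of Liu & Sabatti (2000). Our contribution is the rate and its optimality.

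The effective ridge comes from Jacot et al. (2020), who show that it describes the average Gaussian random feature predictor. Proposition 5.3 uses their leave-one-out argument. Bounding a gap through a divergence equation and Bochner's formula is an idea used by Cao et al. (2023) for kinetic Langevin dynamics. Kook & Vempala (2026) use related dual certificates for hit-and-run.

### 1.3 Outline

- Section 2 defines the model, the sampler and the effective ridge.
- Section 3 shows that the sampler is exact and explains how to draw its weights.
- Section 4 states the upper bounds on the relaxation and mixing times.
- Section 5 states the lower bounds.
- Section 6 discusses the scope of the results.

Complete proofs are in the Supplementary Material.

## 2. Setup

Let $\gamma=N(0,I_d)$ and let $\Phi:\mathbb R^d\to\mathbb R$ be smooth. The target is the posterior
$$\pi(du)=Z^{-1}e^{-\Phi(u)}\gamma(du),\qquad m=\mathbb E_\pi u .$$
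Any centered Gaussian prior, such as a Gaussian process (GP) on finitely many inputs, is a linear image of $\gamma$. The sampler only forms linear combinations of prior draws, so it runs unchanged in the original coordinates. There, $|m|$ is the RKHS norm of the posterior mean.

Write $J=P+1$, and let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^J$.

**Definition 2.1 (Conditional ensemble sampler).** Given the state $u$:

1. Draw $W=(w_1,\dots,w_P)$ with i.i.d. columns of law $\gamma$, and set $X=(u,W)\in\mathbb R^{d\times J}$.
2. Draw $\theta$ from $\sigma_X(d\theta)\propto e^{-\Phi(X\theta)}\sigma(d\theta)$.
3. Move to $u'=X\theta$.

A *latent model* has $\Phi(u)=\ell(Gu)$, with a forward map $G\in\mathbb R^{n\times d}$ and $0\preceq\nabla^2\ell\preceq I$. Step 2 then depends on the ensemble only through $Y=GX$. An iteration costs $P$ parallel applications of $G$ and none of $G^T$.

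*Regression* is the case $\ell(t)=|y-t|^2/2$. In this case $\sigma_X$ is obtained by restricting the density of
$$N\big((JI+Y^TY)^{-1}Y^Ty,\ (JI+Y^TY)^{-1}\big)$$
to the unit sphere. This Gaussian is the ensemble Kalman analysis in weight space (Hunt et al., 2007), with a known prior mean.

### 2.1 Spectral Gap

For a $\pi$-invariant kernel, with $u\sim\pi$ and next state $u'$, define
$$\mathrm{gap}=\inf_f\frac{\mathbb E(f(u')-f(u))^2}{2\operatorname{Var}_\pi f},\qquad t_{\rm rel}=\frac1{\mathrm{gap}} .$$
For a reversible chain, the asymptotic variance of the ergodic average of any $f\in L^2(\pi)$ is at most $(2t_{\rm rel}-1)\operatorname{Var}_\pi f$. Independent sampling has $t_{\rm rel}=1$.

### 2.2 Additional Notation

Except in Proposition 3.1 and Theorem 4.4, we assume
$$0\preceq\nabla^2\Phi(u)\preceq H\quad\text{for all }u. \tag{C}$$
For a latent model we take $H=G^TG$. Let $h_1\ge h_2\ge\dots$ be the eigenvalues of $H$, and set
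$$\mathcal N(t)=\sum_i\frac{h_i}{h_i+t},\qquad\mathcal N=\mathcal N(1),\qquad D_k=k+\sum_{i>k}h_i .$$
For $s>0$, the *effective ridge* $\tilde\lambda_s\ge1$ is the unique solution of
$$\tilde\lambda_s=1+\tilde\lambda_s\,\mathcal N(\tilde\lambda_s)/s. \tag{1}$$
In GP regression with noise variance $\lambda$, the nonzero $h_i$ are the Gram matrix eigenvalues divided by $\lambda$. Then $\lambda\tilde\lambda_P$ is the effective ridge of Jacot et al. (2020).

The symbol $\mathbb E_y$ denotes an average over data drawn from the Bayesian model, where (C) holds with the same $H$ for every $y$. The letters $c,C$ denote positive absolute constants.

## 3. First Observations

With a completely fresh ensemble, Step 2 would be Bayesian inference in a random feature model, which is biased. Keeping the current state as one of the features removes the bias.

**Proposition 3.1.** *For every $P\ge1$, the transition operator of the sampler is self-adjoint and positive semidefinite on $L^2(\pi)$. In particular, $\pi$ is invariant.*

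Although the sphere is not convex, the weight draw reduces to log-concave sampling.

**Proposition 3.2.** *Consider a latent model with $P\ge\max(4,512\mathcal N)$. From any state, with probability at least $1-e^{-P^2/512}$ over $W$, Step 2 can be performed exactly by rejection from a log-concave density on the unit ball of $\mathbb R^{P-1}$. The procedure uses only $\ell$ and $Y$. Its expected number of proposals is at most*
$$12\int\big(1+\sqrt P\,|\nabla\ell(Y\theta)|\big)^{1/2}\sigma_X(d\theta).$$

For logistic GP classification, this is $O((nP)^{1/4})$ proposals. Each can be generated to any prescribed accuracy by a polynomial-time log-concave sampler (Lovász & Vempala, 2007).

## 4. Relaxation Time

Our main theorem shows that each of the $k$ stiffest directions uses up one ensemble member, however stiff it is. The other directions enter only through their total curvature.

**Theorem 4.1.** *Under (C), for every integer $0\le k\le\min(d,P-4)$,*
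$$t_{\rm rel}\le1+\frac{4+24|m|^2+60D_k}{P-k-3}.$$

*Proof sketch.* The sampler averages over rotations of the ensemble $(u,W)$. By duality, it is enough to write each centered $f$ as $\mathbb E[\chi\mid u]$, where $\chi$ has small norm and is orthogonal to all rotation-invariant functions.

Write $f=-L\varphi$, with $L$ the Langevin generator of $\pi$. We fit the vector $\nabla\varphi(u)$ by a combination $WV$ of the fresh members. The fit is exact in the $k$ stiff directions and unbiased in the others. We take $\chi$ to be the divergence of $V$ along the rotations.

Unbiasedness gives $\mathbb E[\chi\mid u]=f$. Exactness removes all stiff derivatives of $\Phi$ from $\chi-f$, whose variance is then a Wishart computation. ∎

### 4.1 Effective Dimension and Effective Ridge

**Corollary 4.2.** *Assume (C).*

1. *We have $\mathbb E_y|m|^2\le\mathcal N$. If $\Phi$ is minimized at the origin, then $|m|^2\le\mathcal N$.*
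2. *If $P\ge4\mathcal N+8$, then $t_{\rm rel}\le1+(8+48|m|^2+240\mathcal N)/P$.*
3. *If $0<\epsilon<1$ and $P\ge12/\epsilon$, then*
$$t_{\rm rel}\le1+\frac{720}{\epsilon^2}\big(\tilde\lambda_{(1-\epsilon)P}-1\big)+\frac{16+96|m|^2}{\epsilon P},\qquad\mathbb E_y\,t_{\rm rel}\le\frac{816}{\epsilon^2}\,\tilde\lambda_{(1-\epsilon)P}.$$

For example, suppose $h_i\le i^{-\beta}/\lambda$ with $\beta>1$. For $P\ge8$, Theorem 4.1 and the bound $\mathcal N\le D_k$ give $\mathbb E_yt_{\rm rel}=O_\beta(1+\lambda^{-1}P^{-\beta})$. For small $\lambda$, the cost per relaxation time is therefore $O_\beta(\lambda^{-1/\beta})$ prior draws. The trace bound gives $O_\beta(\lambda^{-1})$.

### 4.2 Starting from the Prior

A spectral gap controls convergence from a warm start. The first iteration supplies one.

**Theorem 4.3.** *Assume (C), and let $0<\delta<1$ and $P\ge C(1+\mathcal N+|m|^2+\log\frac1\delta)$. If the sampler starts from a prior draw, then after $CP$ iterations its law is within $\delta$ of $\pi$ in total variation.*

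At fixed $\mathcal N$ and $|m|$, this bound does not depend on the condition number, even logarithmically.

### 4.3 Beyond Log-Concavity

Theorem 4.1 follows from a more general statement. Split $u=(x,z)$ along any $k$-dimensional subspace and its orthogonal complement, where $k\le P-4$.

**Theorem 4.4.** *Suppose that, for some $\alpha,\Theta>0$ and $\kappa\ge0$:*

- *$\operatorname{Ent}_\pi(\psi^2)\le2\alpha\,\mathbb E_\pi|\nabla\psi|^2$ for all smooth $\psi$;*
- *$I+\nabla^2\Phi\succeq-\kappa I$;*
- *$\mathbb E_\pi\exp\big((|x|^2+|\nabla_z\Phi|^2)/\Theta\big)\le e$.*

*Then*
$$t_{\rm rel}\le1+\frac{4(1+\alpha\kappa)(1+3\alpha\Theta)}{P-k-3}.$$

## 5. Lower Bounds

In this section we consider regression, with $y=Gu^*+\xi$ for independent standard Gaussians $u^*$ and $\xi$. We assume $\ker G\ne\{0\}$, which holds whenever $d>n$.

**Definition 5.1 (Subspace sampler).** A subspace sampler is a $\pi$-invariant kernel of the form $u'=Xa$, with $X$ as in Definition 2.1. The vector $a\in\mathbb R^J$ may be any function of $y$, $GX$ and independent randomness.

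This class contains our sampler, pCN and elliptical slice sampling. Reversibility is not required.

**Theorem 5.2.** *Every subspace sampler satisfies $\mathbb E_y\,\mathrm{gap}\le32J/\mathcal N$. If $0<\epsilon<1$ and $P\ge12/\epsilon$, it also satisfies*
$$\mathbb E_y\,\mathrm{gap}\le\frac{800}{\epsilon^2\,\tilde\lambda_{(1+\epsilon)J}}+2e^{-\epsilon^2J/800}.$$

*Proof sketch.* Stationarity preserves the expected misfit. A move in the span of the ensemble can fit only $J$ dimensions of the noise, which forces $\mathbb E|G(u'-u)|^2\le4J$. The weights therefore barely move, and neither does any unobserved coordinate. ∎

For our sampler, the effective ridge appears with leading constant one.

**Proposition 5.3.** *The conditional ensemble sampler satisfies $\mathbb E_y\,\mathrm{gap}\le1/\tilde\lambda_J+6\tilde\lambda_J^2/J$.*

### 5.1 Small-Noise Threshold

As the noise vanishes, the two sides locate the critical ensemble size up to an additive constant.

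**Corollary 5.4.** *Let $G=G_0/\sqrt\lambda$, where $G_0$ has rank $r<d$.*

1. *If $P\ge r+4$, our sampler has $\mathbb E_yt_{\rm rel}\le1+(4+84r)/(P-r-3)$ for every $\lambda>0$.*
2. *If $P\le r-1$, then $\mathbb E_y\,\mathrm{gap}\to0$ as $\lambda\to0$, uniformly over subspace samplers.*

## 6. Conclusion

For data drawn from the model, an ensemble of the order of the effective dimension suffices for exact sampling at a rate independent of dimension and noise. Among subspace samplers, it is also necessary. Below this size, the effective ridge measures the slowdown.

The results concern a sampler that refreshes its members, since some modification is needed to leave the initial span. Costs are counted in prior draws and applications of a linear forward map. For a nonlinear forward map, the gap bounds still apply under their hypotheses, but drawing the weights requires further model runs, which we have not bounded.

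---

# Supplementary Material

## A. Proofs

### A.1 Standard Facts

Let $L=\Delta-(u+\nabla\Phi)\cdot\nabla$. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Facts (F1) and (F2) are in Bakry et al. (2014, Chapters 3–5).

**(F1)** The set $L(C_c^\infty)$ is dense in the centered functions of $L^2(\pi)$, by essential self-adjointness. For $\varphi\in C_c^\infty$, Bochner's formula gives
$$\mathbb E_\pi(L\varphi)^2=\mathbb E_\pi\|\nabla^2\varphi\|_F^2+\mathbb E_\pi\big[\nabla\varphi^T(I+\nabla^2\Phi)\nabla\varphi\big].$$

**(F2)** The log-Sobolev inequality of Theorem 4.4 implies $\operatorname{Var}_\pi\psi\le\alpha\mathbb E_\pi|\nabla\psi|^2$. For convex $\Phi$ it holds with $\alpha=1$, and $\mathbb E_\pi e^{b\cdot(u-m)}\le e^{|b|^2/2}$ for all $b$. We also use the entropy inequality
$$\mathbb E[F\psi^2]\le\operatorname{Ent}(\psi^2)+\mathbb E[\psi^2]\log\mathbb Ee^F .$$

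**(F3)** (von Rosen, 1988.) Let $A$ be a $k\times P$ standard Gaussian matrix, with $q=P-k\ge4$, and let $S=(AA^T)^{-1}$. Then $\mathbb ES=I/(q-1)$, and for fixed vectors $x,p$,
$$\operatorname{Var}\big((q-1)x^TSp\big)=\frac{(q+1)(x\cdot p)^2+(q-1)|x|^2|p|^2}{q(q-3)}\le\frac{2|x|^2|p|^2}{q-3}.$$

**(F4)** (Gordon, 1985, with Gaussian concentration.) Let $X$ be standard Gaussian with $J$ columns, and let $0\preceq\Lambda\preceq I$. Each of the following holds with probability at least $1-e^{-s^2/2}$:
$$\min_{|a|=1}|\Lambda^{1/2}Xa|\ge\sqrt{(\operatorname{Tr}\Lambda-1)_+}-\sqrt J-s,\qquad\|\Lambda^{1/2}X\|\le\sqrt{\operatorname{Tr}\Lambda}+\sqrt J+s .$$

Under (C), we work in an eigenbasis of $H$. We write $u=(x,z)$ with $x\in\mathbb R^k$, and $H_z=\operatorname{diag}(h_i)_{i>k}$. The choice $k_0=\#\{i:h_i>1\}$ gives $H_z\preceq I$ and
$$D_{k_0}=\sum_i\min(1,h_i)\le2\mathcal N. \tag{2}$$

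### A.2 Exactness and the Weight Draw

**Proof of Proposition 3.1.** Define the probability measures
$$\mu(dX,d\theta)=Z^{-1}e^{-\Phi(X\theta)}\gamma^{\otimes J}(dX)\,\sigma(d\theta),\qquad\nu=\pi\otimes\gamma^{\otimes P}.$$
Under $\mu$, the law of $\theta$ given $X$ is $\sigma_X$. If $O$ is orthogonal with first column $\theta$, then given $\theta$ the matrix $XO$ has law $\nu$.

For bounded $f$, put $\bar f(X)=\int f(X\theta)\sigma_X(d\theta)$. Then $\bar f(XO)=\bar f(X)$ for every orthogonal $O$, so $\bar f$ is a function of $XX^T$. The transition operator is $\mathsf Tf(u)=\mathbb E_W\bar f(u,W)$. Hence
$$\langle f_1,\mathsf Tf_2\rangle_\pi=\mathbb E_\mu\big[f_1(X\theta)\bar f_2(X)\big]=\mathbb E_\mu[\bar f_1\bar f_2].$$
This form is symmetric and nonnegative. ∎

The same identity gives the Dirichlet form
$$\mathcal E(f):=\langle f,(I-\mathsf T)f\rangle_\pi=\mathbb E_\mu\operatorname{Var}(f(X\theta)\mid X)=\mathbb E_\nu\big(f(u)-\bar f(u,W)\big)^2. \tag{3}$$

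**Proof of Proposition 3.2.** Let $E$ be the span of the eigenvectors of $Y^TY$ with eigenvalue at most $P/16$. We first show that $\dim E\ge P/2$ with the stated probability.

Take $k=k_0$. Consider the weights that vanish on the current state and are annihilated by the first $k$ rows of $X$. They form a space of dimension $P-k\ge3P/4$. On this space, the trace of $Y^TY$ has the law of $\sum_{i>k}h_i\zeta_i$, with independent chi-square variables $\zeta_i$ of $P-k$ degrees of freedom. By (2),
$$\mathbb E\exp\Big(\frac14\sum_{i>k}h_i\zeta_i\Big)\le e^{P\operatorname{Tr}H_z/2}\le e^{P^2/512}.$$
So the trace is at most $P^2/64$, except with probability $e^{-P^2/512}$. In that case at most $P/4$ eigenvalues of the compression exceed $P/16$. The min-max principle gives $\dim E\ge P/2$.

Choose a uniformly random plane in $E$. Write $\theta=(a,b)$ with $b$ in that plane, and $F(a,b)=\ell(Y\theta)$. Under $\sigma$, the vector $a$ is uniform on the unit ball of $\mathbb R^{P-1}$. Given $a$, the vector $b$ is uniform on the circle of radius $\rho=\sqrt{1-|a|^2}$.

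The function $F_*(a)=\min_{|b|\le\rho}F(a,b)$ is convex. Propose $a$ with density proportional to $e^{-F_*}$, propose $b$ uniformly on its circle, and accept with probability $e^{F_*(a)-F(a,b)}$. The output has law $\sigma_X$. If $\mathrm{acc}(a)$ is the acceptance probability given $a$, the expected number of proposals is $\int\mathrm{acc}(a)^{-1}d\sigma_X$.

Fix $\theta=(a,b_0)$ on the sphere and let $s=\nabla_bF(\theta)$, so that $|s|\le\sqrt P|\nabla\ell(Y\theta)|$. On the disc $|b|\le\rho$, the function $F(a,\cdot)$ exceeds its tangent plane at $b_0$ by an amount in $[0,P\rho^2/8]$. If $b$ lies on the circle at angle $\omega$ from $-s$, it follows that
$$F(a,b)-F_*(a)\le|s|\omega^2/2+P\rho^2/8 .$$
Integrating over $|\omega|\le(1+|s|)^{-1/2}$ gives $\mathrm{acc}(a)^{-1}\le6e^{P\rho^2/8}(1+|s|)^{1/2}$.

For fixed $\theta$ and a random plane, $\rho^2$ is dominated by a $\mathrm{Beta}(1,\frac12\dim E-1)$ variable. Thus $\mathbb E\rho^{2j}\le j!\,(4/P)^j$, and $\mathbb Ee^{P\rho^2/8}\le2$. ∎

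### A.3 The Dual Certificate

Fix $\varphi\in C_c^\infty$. In the splitting $u=(x,z)$, write
$$\nabla\varphi=(p,r),\qquad\Psi=\nabla^2\varphi,\qquad g=\nabla_z\Phi,\qquad W=\begin{pmatrix}A\\B\end{pmatrix}.$$
Let $q=P-k\ge4$, $S=(AA^T)^{-1}$ and $\Pi=I-A^TSA$. The matrix $\Pi$ is a projection of rank $q$. Blocks of size zero are omitted. Define
$$V=A^TSp+\frac1q\Pi B^Tr,\qquad\mathcal R_j=w_j\cdot\nabla_u-u\cdot\nabla_{w_j},$$
$$\chi=\sum_{j=1}^P\big(V_j\,w_j\cdot\nabla\Phi-\mathcal R_jV_j\big).$$

**Lemma A.1.** *For every $u$, we have $\mathbb E_W\chi=-L\varphi$ and*
$$\operatorname{Var}_W\chi\le\frac4{q-3}\Big[(|x|^2+|g|^2)|\nabla\varphi|^2+\|\Psi\|_F^2\Big].$$

*Proof.* Write $V=M\nabla\varphi$, with $M=(A^TS,\ \Pi B^T/q)$. Then
$$\chi=\nabla\Phi^TWM\nabla\varphi-\operatorname{Tr}(WM\Psi)+\sum_ju\cdot\nabla_{w_j}V_j,\qquad WM=\begin{pmatrix}I&0\\BA^TS&B\Pi B^T/q\end{pmatrix}.$$

The operator $u\cdot\nabla_{w_j}$ differentiates in the direction $\dot A=xe_j^T$, $\dot B=ze_j^T$. The relevant derivatives are
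$$(A^TS)^{\boldsymbol\cdot}=\Pi\dot A^TS-A^TS\dot AA^TS,\qquad\dot\Pi=-\Pi\dot A^TSA-A^TS\dot A\Pi. \tag{4}$$
Take the $j$-th coordinate of $\dot V$ and sum over $j$. Using $\operatorname{Tr}\Pi=q$ and $A\Pi=0$, we get
$$\sum_ju\cdot\nabla_{w_j}V_j=(q-1)x^TSp+z\cdot r-r^TBA^TSx .$$
Since $-L\varphi=\nabla\Phi\cdot\nabla\varphi-\operatorname{Tr}\Psi+x\cdot p+z\cdot r$, this yields $\chi=-L\varphi+\chi_1+\chi_2+\chi_3$, where
$$\begin{aligned}
\chi_1&=x^T\big((q-1)S-I\big)p,\\
\chi_2&=\big\langle BA^TS,\ gp^T-rx^T-\Psi_{zx}\big\rangle,\\
\chi_3&=\big\langle B\Pi B^T/q-I,\ gr^T-\Psi_{zz}\big\rangle .
\end{aligned}$$

The term $\chi_1$ depends only on $A$ and is centered by (F3). Given $A$, the matrices $BA^T$ and $B\Pi$ are independent, and $\chi_2,\chi_3$ are centered. So the three terms are centered and uncorrelated.

For fixed matrices $Q$ of the appropriate size,
$$\mathbb E\langle BA^TS,Q\rangle^2=\mathbb E\operatorname{Tr}(QSQ^T)=\frac{\|Q\|_F^2}{q-1},\qquad\mathbb E\langle B\Pi B^T/q-I,Q\rangle^2\le\frac{2\|Q\|_F^2}q .$$
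The second bound holds because $B\Pi B^T$ is Wishart with $q$ degrees of freedom. Together with (F3), these give
$$\begin{aligned}
(q-3)\operatorname{Var}_W\chi\le{}&2|x|^2|p|^2+3\big(|g|^2|p|^2+|x|^2|r|^2+\|\Psi_{zx}\|_F^2\big)\\
&+4\big(|g|^2|r|^2+\|\Psi_{zz}\|_F^2\big),
\end{aligned}$$
which implies the claim. ∎

**Lemma A.2.** *The function $\chi$ is orthogonal in $L^2(\nu)$ to every square-integrable function of $XX^T$.*

*Proof.* By Lemma A.1, $\chi\in L^2(\nu)$. By density, it suffices to consider $F(XX^T)$ with $F\in C_c^\infty$. Such a function has compact support in $X$.

The vector field $\mathcal R_j$ is divergence-free. It annihilates $XX^T=uu^T+\sum_iw_iw_i^T$ and the Gaussian density, and $\mathcal R_j\Phi=w_j\cdot\nabla\Phi$. If $V$ is smooth, integration by parts therefore gives
$$\mathbb E_\nu[F\chi]=\sum_j\mathbb E_\nu[V_j\,\mathcal R_jF]=0 .$$

To handle the singularity of our $V$, replace $S$ by $(AA^T+\eta I)^{-1}$, including in the definition of $\Pi$. The resulting $V$ is smooth, and (4) still holds. On compact sets, $V$ and its first derivatives are bounded by a multiple of $1+\operatorname{Tr}(AA^T)^{-1}$, uniformly in $\eta$. This function is integrable by (F3). Dominated convergence as $\eta\to0$ completes the proof. ∎

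**Proof of Theorem 4.4.** Since $\mathbb E_\pi|\nabla\varphi|^2=\operatorname{Cov}_\pi(\varphi,-L\varphi)$, the Poincaré inequality and then (F1) give
$$\mathbb E_\pi|\nabla\varphi|^2\le\alpha\|L\varphi\|_2^2,\qquad\mathbb E_\pi\|\Psi\|_F^2\le(1+\alpha\kappa)\|L\varphi\|_2^2 .$$
Apply the entropy and log-Sobolev inequalities to each $\psi=\partial_i\varphi$, and sum over $i$:
$$\begin{aligned}
\mathbb E_\pi\big[(|x|^2+|g|^2)|\nabla\varphi|^2\big]&\le\Theta\big(2\alpha\mathbb E_\pi\|\Psi\|_F^2+\mathbb E_\pi|\nabla\varphi|^2\big)\\
&\le3\alpha\Theta(1+\alpha\kappa)\|L\varphi\|_2^2 .
\end{aligned}$$
Lemma A.1 now gives $\|\chi\|_2^2\le K\|L\varphi\|_2^2$, where $K$ is the bound claimed in the theorem.

Let $f$ be bounded and centered. By the two lemmas and (3),
$$\langle f,-L\varphi\rangle_\pi=\mathbb E_\nu[f\chi]=\mathbb E_\nu[(f-\bar f)\chi]\le\sqrt{K\mathcal E(f)}\;\|L\varphi\|_2 .$$
By (F1), we may let $-L\varphi\to f$ in $L^2(\pi)$. This gives $\|f\|_2^2\le K\mathcal E(f)$, which extends to all centered $f\in L^2(\pi)$ by density. ∎

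### A.4 Log-Concave Likelihoods

**Lemma A.3.** *Under (C), $\mathbb E_\pi e^{-b\cdot(\nabla\Phi+m)}\le e^{b^THb/2}$ for every $b\in\mathbb R^d$.*

*Proof.* By (C), $-\Phi(u)-b\cdot\nabla\Phi(u)\le-\Phi(u+b)+b^THb/2$. Integrate against $\gamma$, shift the variable by $b$, and use (F2):
$$\mathbb E_\pi e^{-b\cdot\nabla\Phi}\le e^{b^THb/2}\,\mathbb E_\pi e^{b\cdot u-|b|^2/2}\le e^{b^THb/2+b\cdot m}.\qquad∎$$

**Proof of Theorem 4.1.** Suppose a random vector $v$ satisfies $\mathbb Ee^{b\cdot v}\le e^{b^T\Gamma b/2}$ for all $b$, and set $K=\frac52\operatorname{Tr}\Gamma$. If $K=0$, then $v=0$. Otherwise, averaging over $b\sim N(0,2I/K)$ gives
$$\mathbb Ee^{|v|^2/K}\le\det(I-2\Gamma/K)^{-1/2}\le(1-2\operatorname{Tr}\Gamma/K)^{-1/2}=\sqrt5<e .$$
This applies to $x-m_x$ with $\Gamma=I_k$ by (F2), and to $g+m_z$ with $\Gamma=H_z$ by Lemma A.3. Moreover,
$$|x|^2+|g|^2\le2|m|^2+2|x-m_x|^2+2|g+m_z|^2 .$$
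By convexity of the exponential, every $\Theta>2|m|^2+5D_k$ satisfies the last hypothesis of Theorem 4.4. Apply that theorem with $\alpha=1$ and $\kappa=0$. ∎

**Proof of Corollary 4.2.**

*Part 1.* Let $U=|u|^2/2+\Phi$. Integration by parts gives $\mathbb E_\pi(u-m)\nabla U^T=I$ and $\mathbb E_\pi\nabla U\nabla U^T=\mathbb E_\pi\nabla^2U\preceq I+H$. By Cauchy–Schwarz, $\operatorname{Cov}_\pi u\succeq(I+H)^{-1}$. Taking traces,
$$|m|^2\le\mathbb E_\pi|u|^2-d+\mathcal N .$$
For data drawn from the model, $\mathbb E_y\mathbb E_\pi|u|^2=d$. If $\Phi$ is minimized at the origin, then $u\cdot\nabla\Phi\ge0$, so $\mathbb E_\pi|u|^2\le\mathbb E_\pi[u\cdot\nabla U]=d$.

*Part 2.* Take $k=k_0$ in Theorem 4.1. By (2), $D_k\le2\mathcal N$ and $P-k-3\ge P/2$.

*Part 3.* Let $t=\tilde\lambda_{(1-\epsilon)P}$ and $k=\#\{i:h_i>2t/\epsilon\}$. By (1), $t\mathcal N(t)=(1-\epsilon)P(t-1)$. Hence
$$k\le(1+\epsilon/2)\mathcal N(t)\le(1-\epsilon/2)P,$$
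and so $P-k-3\ge\epsilon P/4$. Comparing the sums term by term,
$$D_k\le(1+2/\epsilon)\,t\mathcal N(t)\le3P(t-1)/\epsilon .$$
Theorem 4.1 gives the first bound. The second follows from $\mathbb E_y|m|^2\le\mathcal N\le t\mathcal N(t)\le P(t-1)$. ∎

### A.5 Starting from the Prior

**Proof of Theorem 4.3.** Take $k=k_0$. In the first iteration, $X$ is standard Gaussian. In this proof, $A$ denotes its first $k$ rows and $B$ its other rows. Let $Z(X)=\int e^{-\Phi(X\theta)}\sigma(d\theta)$. We claim that
$$\mathbb P\big(Z(X)\ge e^{-CP}Z\big)\ge1-4e^{-cP}. \tag{5}$$

*Upper bound on $Z$.* Put $g_0(x)=\nabla_z\Phi(x,0)$. Since $0\preceq\nabla_z^2\Phi\preceq H_z\preceq I$, we have $|g-g_0|^2\le z^TH_zz$ and
$$0\le\Phi(x,z)-\Phi(x,0)-g_0(x)\cdot z\le z^TH_zz/2. \tag{6}$$
By (F2) and Lemma A.3, $\mathbb E_\pi(|x|^2+|g_0|^2)\le5(D_k+|m|^2)\le P/32$. So the set
$$\Omega=\{x:|x|^2+|g_0(x)|^2\le P/16\}$$
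has $\pi$-probability at least $1/2$. Integrating out $z$ with the left inequality in (6),
$$Z\le2e^{P/32}Z_0,\qquad Z_0:=\int_\Omega e^{-\Phi(x,0)}\gamma_k(dx),$$
where $\gamma_k=N(0,I_k)$.

*Lower bound on $Z(X)$.* By (F4), except with probability $3e^{-cP}$, the singular values of $A$ lie in $[\sqrt P/2,2\sqrt P]$ and $\|H_z^{1/2}B\|\le2\sqrt P$. Under $\sigma$, the vector $A\theta$ has density
$$\frac{\Gamma(J/2)}{\Gamma(1/2)^k\,\Gamma((J-k)/2)}\,\det(AA^T)^{-1/2}\,\big(1-|A^+x|^2\big)_+^{(J-k-2)/2},$$
where $A^+=A^T(AA^T)^{-1}$. On $\Omega$ we have $|A^+x|^2\le1/4$. Also, $\Gamma(J/2)/\Gamma((J-k)/2)\ge(J/8)^{k/2}$ by log-convexity. The density is therefore at least $e^{-CP}$ on $\Omega$.

By symmetry, $\mathbb E_\sigma[\theta\mid A\theta=x]=A^+x$. The right inequality in (6) and two applications of Jensen's inequality give
$$Z(X)\ge e^{-CP}\int_\Omega e^{-\Phi(x,0)-g_0(x)\cdot BA^+x}\gamma_k(dx)\ge e^{-CP-\zeta}Z_0 .$$
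Here $\zeta$ is the average of $g_0(x)\cdot BA^+x$ under the probability measure $Z_0^{-1}1_\Omega e^{-\Phi(x,0)}\gamma_k(dx)$. Given $A$ as above, $\zeta$ is a centered Gaussian with variance at most $P/64$. Thus $\zeta\le P$ except with probability $e^{-32P}$. This proves (5).

*Mixing.* The $X$-marginal of $\mu$ has density $Z(X)/Z$ with respect to $\gamma^{\otimes J}$, and $X\theta\sim\pi$ under $\mu$. Conditionally on the event in (5), the first iterate therefore has density at most $2e^{CP}$ with respect to $\pi$.

By Proposition 3.1 and Corollary 4.2, $\mathsf T$ has norm at most $1/2$ on centered functions. After $j$ further iterations, the total variation error is at most $4e^{-cP}+2^{-j}e^{CP}$. This is at most $\delta$ when $j$ is a large enough absolute multiple of $P$. ∎

### A.6 Lower Bounds

**Proof of Theorem 5.2.** Draw $y$ from the model and $u$ from its posterior. Then $(u,y)$ has the law of $(u^*,y)$. So $X$ is standard Gaussian, and $\xi=y-Gu$ is standard Gaussian and independent of $X$.

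Put $b=a-e_1$, so that $u'-u=Xb$. Stationarity gives $\mathbb E|\xi-GXb|^2=\mathbb E|\xi|^2$. The projection of $\xi$ on the range of $GX$ has second moment at most $J$. Hence
$$\mathbb E|GXb|^2=2\mathbb E[\xi\cdot GXb]\le2\sqrt{J\,\mathbb E|GXb|^2},$$
and so $\mathbb E|GXb|^2\le4J$.

Let $v\in\ker G$ be a unit vector and $f(u)=v\cdot u$. The row $v^TX$ is standard Gaussian and independent of $(y,GX,a)$. Given $a$, the variable $f(u')$ is thus $N(0,|a|^2)$. By stationarity, it is also $N(0,1)$ unconditionally. Comparing second and fourth moments gives $|a|=1$ almost surely, so $|b|\le2$.

Testing the gap with $f$ gives $\mathbb E_y\,\mathrm{gap}\le\mathbb E|b|^2/2$. Therefore, for every $\rho>0$,
$$\mathbb E_y\,\mathrm{gap}\le\frac{2J}\rho+2\,\mathbb P\big(\lambda_{\min}(X^THX)<\rho\big). \tag{7}$$
To bound the probability, note that $H\succeq t\Lambda_t$ for $\Lambda_t=H(H+tI)^{-1}\preceq I$, and that $\operatorname{Tr}\Lambda_t=\mathcal N(t)$.

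*First bound.* Since $\mathrm{gap}\le2$, we may assume $\mathcal N\ge16J\ge32$. Apply (F4) with $t=1$ and $s=\sqrt{\mathcal N}/5$, and take $\rho=\mathcal N/4$ in (7). This gives
$$\mathbb E_y\,\mathrm{gap}\le8J/\mathcal N+2e^{-\mathcal N/50}\le32J/\mathcal N .$$

*Second bound.* Let $t=\tilde\lambda_{(1+\epsilon)J}$. We may assume $t\ge4/\epsilon$, since otherwise the bound exceeds $2$. By (1),
$$\mathcal N(t)-1=(1+\epsilon)J(1-1/t)-1\ge(1+\epsilon/4)J .$$
Hence $\sqrt{\mathcal N(t)-1}-\sqrt J\ge\epsilon\sqrt J/10$. Apply (F4) with $s=\epsilon\sqrt J/20$, and take $\rho=t\epsilon^2J/400$ in (7). ∎

**Proof of Proposition 5.3.** After averaging $\mu$ over $y$, the matrix $X$ is standard Gaussian, $\theta\sim\sigma$ is independent of it, and $y=GX\theta+\xi$. Use the same $f$ in (3). The Bayes error is at most the error of the best linear estimator, and $\operatorname{Cov}\theta=I/J$. Thus
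$$\mathbb E_y\,\mathrm{gap}\le\mathbb E\operatorname{Tr}\operatorname{Cov}(\theta\mid X,y)\le s:=\mathbb E\operatorname{Tr}R,\qquad R=(JI+X^THX)^{-1}.$$

We bound $s$ by the leave-one-out argument of Jacot et al. (2020), keeping the constants free of the spectrum. Write $X^THX=\sum_ih_iv_iv_i^T$, with independent $v_i\sim N(0,I_J)$. Let $R_i$ be $R$ with the $i$-th term removed, and put $g_i=v_i^TR_iv_i$ and $\psi_i(t)=h_it/(1+h_it)$. The Sherman–Morrison formula gives
$$J(1-\operatorname{Tr}R)=\sum_i\psi_i(g_i),\qquad0\le\operatorname{Tr}R_i-\operatorname{Tr}R\le\psi_i(g_i)/J .$$
By the Efron–Stein inequality, $\operatorname{Var}\operatorname{Tr}R\le1/J$. Consequently $\mathbb Eg_i\ge s$ and
$$\mathbb E(g_i-s)^2=2\mathbb E\operatorname{Tr}R_i^2+\mathbb E(\operatorname{Tr}R_i-s)^2\le6/J .$$

For $t\ge0$,
$$\psi_i(t)-\psi_i(s)-\psi_i'(s)(t-s)=-\frac{h_i^2(t-s)^2}{(1+h_it)(1+h_is)^2}\ge-\psi_i(s)\frac{(t-s)^2}{s^2}.$$
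Taking $t=g_i$, averaging and summing over $i$ gives $J(1-s)\ge\mathcal N(1/s)(1-\eta)$, where $\eta=6/(Js^2)$.

If $s\le1/\tilde\lambda_J$, we are done. Otherwise $\eta\le6\tilde\lambda_J^2/J$, and we may assume $\eta<1$ because $s\le1$. Then $\mathcal N(1/s)\ge\mathcal N(\tilde\lambda_J)=J(1-1/\tilde\lambda_J)$, which yields $s\le1/\tilde\lambda_J+\eta$. ∎

**Proof of Corollary 5.4.** For the first part, apply Theorem 4.1 with $k=r$, using $D_r=r$ and $\mathbb E_y|m|^2\le r$.

For the second part, $J\le r$, so $X^TG_0^TG_0X$ is almost surely positive definite. Taking $\rho=\lambda^{-1/2}$ in (7) gives
$$\mathbb E_y\,\mathrm{gap}\le2J\sqrt\lambda+2\,\mathbb P\big(\lambda_{\min}(X^TG_0^TG_0X)<\sqrt\lambda\big).$$
The right side does not depend on the sampler and tends to $0$ as $\lambda\to0$. ∎
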